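# Learning Stochastic Action Models: The Exact Exponent

Claude

*Autonomous unpublished manuscript*

**Abstract.** A stochastic STRIPS action changes a state of $n$ Boolean variables by applying one of $r$ effects at random. We determine how many observations are needed to learn such an action reliably when both the effects and their probabilities are unknown. For every fixed $r$ the answer is $n^{\lfloor\log_2(r+1)\rfloor}$, up to logarithmic factors. The same exponent holds for KWIK learning, for safe learning from offline trajectories, and for exploration in reinforcement learning. The lower bounds are unconditional and rule out any bound polynomial in $n$ and $r$. The upper bounds come from learners in which candidate events are eliminated until one is left. We also learn actions that consist of many independent parts with unknown boundaries.

An agent that plans with a learned model must know where the model can be trusted. For deterministic STRIPS actions, linearly many observations suffice [15]. Stochastic actions are harder, because an effect leaves no trace on a variable that already has the value it would write. Each observation therefore shows a fragment of an unidentified effect.

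Walsh, Szita, Diuk and Littman [16] gave a KWIK ("knows what it knows") learner for the probabilities of *known* effects. They left unknown effects as future work [16, Section 5.2]. Juba and Stern [8] gave a safe learner for effects that are independent across variables. Deng and Juba [7] allowed $r$ arbitrary effects, with complexity that is polynomial when $r$ is constant. This leaves open whether a bound polynomial in both $n$ and $r$ exists, and what the right degree is.

We settle both questions. Put
$$d=\lfloor\log_2(r+1)\rfloor,\qquad k=\lceil\log_2(r+1)\rceil .$$
At accuracy $\varepsilon\le 1/4$ and failure probability $\delta\le1/3$, the optimal number of observations lies between
$$\tfrac12\,(n/4d)^d\qquad\text{and}\qquad 2^{O(d^2)}\,n^d\,\varepsilon^{-2}\log^2(n/\varepsilon\delta).$$
For fixed $\varepsilon$ and $\delta$, this is $\tilde\Theta(n^d)$ for each fixed $r$, and $n^{\Theta(\log r)}$ whenever $2\le r\le n^{O(1)}$.

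Following Bolander and Gierasimczuk [3], we learn actions from observed transitions, and our method resembles their learning by update. Their learner keeps candidate events, deletes the refuted ones, and commits when the remainder is deterministic. Finite tell-tale sets guarantee that this happens. The resemblance appears twice. First, a distribution with few outcomes is deterministic under some short tell-tale condition, so its outcomes can be identified and removed in turn. Second, each marginal of the highest order we need has only two candidates, and observations eliminate one of them.

Section 1 introduces the action types. Section 2 defines the learning problem and proves the lower bound. Section 3 gives the update learners. Section 4 carries both bounds over to action libraries, for safe planning and for exploration. Related and further work are discussed last.

## 1 States and action types

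A *state* $s\in\{0,1\}^n$ assigns values to propositions $p_1,\dots,p_n$. Its restriction to a set $T$ of variables is $s_T$. A *term* is a consistent conjunction of literals, and its *width* is the number of literals. We identify a term with the set of states satisfying it. For a term $e$, the state $s\otimes e$ is obtained from $s$ by making the literals of $e$ true.

**Definition 1 (Stochastic actions).** An *action* is a pair $(pre,\mu)$, where $pre$ is a term and $\mu$ is a distribution over terms, called *effects*. The action is *applicable* in $s$ if $s\models pre$. We write $P_s$ for the law of $s\otimes e$ when $e\sim\mu$.

**Definition 2 (Action types).** An action is:

- *$r$-sparse* if $\mu$ has at most $r$ effects in its support;
- *$\lambda$-bounded* if each effect in its support has probability at least $\lambda$;
- *$r$-factored* if the variables can be partitioned into blocks so that $e$ is a conjunction of independent effects, one on each block, each taking at most $r$ values.

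**Example 1.** One action has effects $p\wedge q$ and $\top$, and another has effects $p$ and $q$, all with probability $1/2$. The two behave identically whenever $p$ or $q$ is already true. When both are false, they have no outcome in common.

Throughout, $n\ge4d$, and distances between distributions are in total variation. Note that
$$2^d-1\le r\le 2^{d+1}-2\qquad\text{and}\qquad r<2^k .$$

## 2 Learning stochastic actions

A *partial model* maps each state either to a distribution over states or to $\uparrow$ (undecided). A learner knows $n$ and $r$ and holds a partial model. An adversary, who sees the whole history, presents states $s\models pre$. If the model is undecided at $s$, the learner *abstains*, observes $s'\sim P_s$, and may update. Otherwise its prediction stands and it observes nothing.

**Definition 3 (Conclusive learning).** A class of actions is *$(\varepsilon,\delta)$-learned with $B$ observations* if, for every action in the class and every adversary, the following hold with probability at least $1-\delta$:

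1. whenever the learner's model is defined at a state $s$, we have $s\models pre$ and the prediction is within $\varepsilon$ of $P_s$;
2. the learner abstains at most $B$ times.

This is the KWIK criterion [11], with accuracy required at all states rather than only at those presented. The lower bound below uses only the presented states.

We construct many actions, each of which differs from a reference action at a single test state. Let $R=2^d-1$. Let $m$ be the largest power of two with $m\le n/2d$, and put $K=m^d\ge(n/4d)^d$. Rename $dm$ of the propositions as $p_{j,u}$, for $j\in[d]$ and $u\in[m]$. For $U\in[m]^d$, let $s_U$ be the state in which exactly the $d$ propositions $p_{j,U_j}$ are false.

Each of the following distributions draws a uniformly random nonzero $b\in\mathbb F_2^d$, and so has at most $R\le r$ effects. We read $b_{d+1}$ as $b_1$.

- Under $\mu^0$, the effect makes true those $p_{j,u}$ with $b_j=0$.
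- Under $\mu^U$, the effect makes true those $p_{j,u}$ with $b_j+\mathbf 1[u=U_j]\,b_{j+1}=0$.

Record the outcome at $s_{U'}$ as $y\in\mathbb F_2^d$, where $y_j=1$ if $p_{j,U'_j}$ stays false.

**Lemma 1.** *Under $\mu^0$, and under $\mu^U$ when $U'\ne U$, the vector $y$ is uniform over the nonzero vectors. Under $\mu^U$ with $U'=U$, it has even weight, and it is zero with probability $1/R$.*

*Proof.* Under $\mu^0$ we have $y=b$. Under $\mu^U$ we have $y_j=b_j+\mathbf 1[U'_j=U_j]\,b_{j+1}$.

If $U'_i\ne U_i$, then $b_i=y_i$, and going backwards round the cycle recovers all of $b$ from $y$. So $b\mapsto y$ is a linear bijection and permutes the nonzero vectors. If $U'=U$, then $\sum_jy_j=0$, and $y=0$ exactly when $b$ is the all-ones vector. ∎

**Theorem 1.** *Let $\varepsilon\le1/4$ and $\delta\le1/3$. If $r$-sparse actions are $(\varepsilon,\delta)$-learned with $B$ observations, then $B\ge\frac12(n/4d)^d$. This holds even for $(1/r)$-bounded actions with precondition $\top$ and only positive literals in their effects.*

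*Proof.* Present each $s_U$ once, in a fixed order. Let $E_U$ be the event that at $s_U$ the learner predicts a distribution within $\varepsilon$ of the outcome law under $\mu^0$.

Until that moment, the interaction has the same law under $\mu^0$ and $\mu^U$, by Lemma 1. At $s_U$, odd outcomes have probability $2^{d-1}/R>1/2$ under $\mu^0$ and probability $0$ under $\mu^U$. So $E_U$ is a failure under $\mu^U$, and hence $\Pr_{\mu^0}(E_U)\le\delta$.

Under $\mu^0$, with probability at least $1-\delta$, at least $K-B$ of these events occur. Therefore $(1-\delta)(K-B)\le\delta K$, which gives $B\ge K/2$. ∎

## 3 Learning stochastic actions via update

We first give an efficient learner with exponent $k$, and then lower the exponent to $d$.

### 3.1 Learning outcomes from short contexts

Fix a width $j$ and a tolerance $\eta$, and put $N=\lceil\eta^{-2}\ln(4(6n)^j/\delta)\rceil$. A *context* is a term of width $j$. For a context on variables $T$, the learner keeps a *table*. It stores $s'_T$ for the first $N$ observations whose initial state satisfies the context. A state is *covered* if every context it satisfies has a full table.

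**Lemma 2.** *At most $N(2n)^j$ observations are made in uncovered states, and every covered state satisfies $pre$. With probability at least $1-\delta/2$, for every covered $s$, the tables give $P_s(Q)$ within $\eta$ for all terms $Q$ of width at most $j$.*

*Proof.* There are at most $(2n)^j$ tables, and an observation in an uncovered state adds an entry to one of them. Every literal true in a covered state was true in some observed initial state, so it cannot contradict $pre$.

The law of $s'_T$ depends on $s$ only through $s_T$. So each entry of a table has the same law given the past. Pad tables that never fill with independent draws from this law. Now apply the Azuma–Hoeffding inequality, with a union bound over the at most $(6n)^j$ pairs of a context and a term on its variables. ∎

The next lemma supplies the tell-tale conditions. It is the partial identification lemma of Wigderson and Yehudayoff [17], and we include its short proof.

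**Lemma 3.** *Let $V$ be a set of fewer than $2^k$ states. Each $x\in V$ satisfies a term $Q_x$, of width $h(x)<k$, such that every other $y\in V\cap Q_x$ has $h(y)>h(x)$.*

*Proof.* Call a term of width $c$ *thin* if fewer than $2^{k-c}$ points of $V$ satisfy it. The empty term is thin. Let $Q_x$ be a widest thin term containing $x$. Its width is less than $k$, since it contains a point of $V$.

Suppose $y\in V\cap Q_x$ differs from $x$ at $p_i$. One of $Q_x\wedge p_i$ and $Q_x\wedge\neg p_i$ is thin. By maximality it is the one containing $y$. ∎

**Lemma 4.** *Let $P$ be a distribution on at most $r$ states. Suppose we are given numbers $q(Q)$ within $\eta$ of $P(Q)$ for all terms of width at most $k$. Then $n^{O(k)}$ operations suffice to compute a distribution within $2(9r^2)^k\eta$ of $P$.*

*Proof.* Let $V$ be the support of $P$, with $h$ and $Q_x$ as in Lemma 3. Put $\eta_t=(9r^2)^t\eta$, and let $q$ be zero on contradictory conjunctions.

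We maintain a set $W$ of identified outcomes, initially empty, with weights $v(x)$. At the start of round $t=0,\dots,k-1$, compute the residual
$$\hat\rho(Q)=q(Q)-v(Q\cap W).$$
Say that a term $Q$ of width less than $k$ *determines* $x$ if
$$\hat\rho(Q)>7r\eta_t\qquad\text{and}\qquad\hat\rho\big(Q\wedge(p_i\ne x_i)\big)\le2\eta_t\ \text{ for all } i .$$
Add each determined $x$ to $W$, with $v(x)=\hat\rho(Q)$ for one term $Q$ that determines it.

We show that at the start of round $t$:

- (a) $W\subseteq V$ and $\eta+\sum_{x\in W}|v(x)-P(x)|\le\eta_t$;
- (b) the points of $V\setminus W$ with $h(x)\ge k-t$ have total probability at most $\eta_t$.

Both hold for $t=0$. Assume them for $t$, and put $\rho(Q)=P(Q\setminus W)$. By (a), $|\hat\rho-\rho|\le\eta_t$.

Suppose $Q$ determines $x$, so that $\rho(Q)>6r\eta_t$. For each $i$ only one value of $x_i$ can pass the test, since otherwise $\rho(Q)\le6\eta_t$. Thus $x$ can be read off coordinate by coordinate. Each point of $(V\setminus W)\cap Q$ other than $x$ differs from $x$ somewhere, and so has probability at most $3\eta_t$. Together these points weigh at most $3r\eta_t<\rho(Q)$. Hence $x\in (V\setminus W)\cap Q$ and $|v(x)-P(x)|\le4r\eta_t$. At most $r$ points are added, so (a) is preserved.

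Now take $x\in V\setminus W$ with $h(x)=k-t-1$. By Lemma 3 and (b), $\rho(Q_x\setminus\{x\})\le\eta_t$. So $Q_x$ determines $x$ unless $\hat\rho(Q_x)\le7r\eta_t$, in which case $P(x)\le8r\eta_t$. The total in (b) therefore grows to at most $(1+8r^2)\eta_t\le\eta_{t+1}$.

After $k$ rounds, $\|v-P\|_1\le2\eta_k$. Normalizing $v$ at most doubles this $\ell_1$ distance, which gives the claim. If $W$ is empty, then $\eta_k\ge1$ and any output will do. ∎

**Theorem 2.** *The class of $r$-sparse actions is $(\varepsilon,\delta)$-learned with $2^{O(k^2)}n^k\varepsilon^{-2}\log(n/\delta)$ observations and $n^{O(k)}$ operations per state.*

*Proof.* Use tables of width $k$ with $\eta=\varepsilon/(2(9r^2)^k)$. Abstain at uncovered states. At covered states apply Lemma 4 to $P_s$. Lemma 2 gives both conditions of Definition 3. ∎

### 3.2 Update with unreliable refutations

Theorem 2 has the optimal exponent when $r+1$ is a power of two. Otherwise it loses a factor of $n$. An example shows how to recover it.

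**Example 2.** Suppose two effects are equally likely, and each proposition is made true by exactly one of them. Tables of width one cannot tell whether $p$ and $q$ belong to the same effect. One observation in a state where both are false eliminates one of these two candidates. The survivor is a linear equation satisfied by both effects. Once $n-1$ independent equations are known, every pair is decided.

In general a rare effect can produce an observation that seems to refute the right candidate. A single false equation would then corrupt everything derived from it. We need a form of elimination that tolerates this.

Let $\mathcal G$ be a $D$-dimensional space of real functions on the set of all $3^n$ effects. Let $X$ be an unknown set of at most $r$ effects. A *question* is a pair $(g_0,g_1)$ of $\{0,\pm1\}$-valued functions in $\mathcal G$, exactly one of which vanishes on $X$. Its index is the *right answer*.

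Questions are chosen adaptively. A procedure either answers or abstains. After abstaining, it receives a bit that, given the past, equals the right answer with probability at least $\frac12+\gamma$.

**Lemma 5.** *There is a procedure that changes its state only when it abstains, and abstains at most*
$$O\big(D\gamma^{-2}\log n\,\cdot(r+\log(Dn/\gamma\delta))\big)$$
*times. With probability at least $1-\delta$, it never reaches a state in which it would answer some question wrongly.*

*Proof.* Put $J=\lfloor\log_2n\rfloor+2$, $\beta_j=n2^{1-j}$ and $\Lambda=\ln(3^rD)$. Note that $\frac12\le\beta_J<1$. Let $w$ be the least positive integer with
$$\gamma^2w\ge8\Lambda+4\ln(w^2J/\delta).$$

*The procedure.* There are $J$ layers. Layer $j$ has $w$ lists of functions, initially empty, and a set $\mathcal E_j$ of experts, initially of weight one. A question starts at layer 1. At layer $j$ the experts vote, and their weighted majority $c$ is the *hint*.

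- If $g_c$ is outside the span of some list of this layer, abstain. Append $g_c$ to the first such list. Multiply by $1-\gamma$ the weight of each expert of this layer whose vote differs from the received bit.
- Otherwise pass the question to layer $j+1$, or answer $c$ if $j=J$.

Each list stays linearly independent. So there are at most $JwD$ abstentions, which is the stated bound.

*The experts.* An expert in $\mathcal E_1$ is a set $X'$ of at most $r$ effects. It votes $0$ exactly when $g_0$ vanishes on $X'$.

An expert in $\mathcal E_{j+1}$ consists of the name of a list $L$ of layer $j$ and a matrix $C\in\{0,\pm1\}^{D\times r}$ with at most $\beta_j$ nonzero rows. When a question arrives from layer $j$ with hint $c$, the expert writes $g_c=\sum_i\alpha_iL_i$. It votes $c$ if $\sum_i\alpha_iC_i=0$, and $1-c$ otherwise.

We have $|\mathcal E_1|\le3^{2nr}$ and $|\mathcal E_{j+1}|\le w(3^rD)^{\beta_j}$. Hence, for every $j$,
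$$\ln|\mathcal E_j|\le\ln w+2\beta_j\Lambda .$$

*Counting false entries.* Call a list entry *false* if it does not vanish on $X$. Let $M_j$ be the current number of false entries in layer $j$. Fix an expert in $\mathcal E_j$, and let $Z\ge1$ be the total weight of the layer divided by this expert's weight.

Consider an abstention of layer $j$ on which this expert is right and a fraction $u$ of the weight is wrong. If the received bit is right, $Z$ is multiplied by $1-\gamma u$. Otherwise it is multiplied by $1+\gamma u/(1-\gamma)$. The expected factor is at most $1-\gamma^2u$. A false entry is appended only if $u\ge1/2$.

So $Z\exp(\gamma^2M_j/2)$ is a nonnegative supermartingale if we stop it just before the first abstention of the layer on which the expert is wrong. It starts at $|\mathcal E_j|$. By the maximal inequality, it reaches $J|\mathcal E_j|^2/\delta$ with probability at most $\delta/(J|\mathcal E_j|)$.

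Take a union bound over all layers and experts. With probability at least $1-\delta$, the following holds at all times. If some expert has been right at every abstention of layer $j$ so far, then
$$M_j\le\frac2{\gamma^2}\ln\frac{J|\mathcal E_j|^2}{\delta}\le\frac2{\gamma^2}\Big(4\beta_j\Lambda+\ln\frac{w^2J}{\delta}\Big)\le w\beta_j. \tag{1}$$

*Induction over the layers.* Fix a time. In layer 1, the expert $X$ is always right, so (1) holds.

Suppose (1) holds in layer $j$. Then some list $L$ of that layer has at most $\beta_j$ false entries. Let row $i$ of $C$ hold the values of $L_i$ on $X$, padding with zeros. The expert $(L,C)$ belongs to $\mathcal E_{j+1}$. Since lists only grow, on every question it has seen, $\sum_i\alpha_iC_i$ was the vector of values of $g_c$ on $X$. So it has always been right, and (1) holds in layer $j+1$.

Finally $M_J\le w\beta_J<w$, so some list of the last layer has no false entry. The procedure answers $c$ only if $g_c$ lies in the span of that list, and then $g_c$ vanishes on $X$. ∎

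### 3.3 Learning with the optimal exponent

**Theorem 3.** *The class of $r$-sparse actions is $(\varepsilon,\delta)$-learned with*
$$2^{O(d^2)}\,n^d\,\varepsilon^{-2}\log^2(n/\varepsilon\delta)$$
*observations. If the action is also known to be $\lambda$-bounded, then $2^{O(d^2)}n^d\min(\varepsilon,\lambda)^{-2}\log(n/\delta)$ observations and $n^{O(d)}$ operations per state suffice.*

*Proof.* By Theorem 2 we may assume $k=d+1$, so that $r\le2^k-2$. Put $\theta=\varepsilon/(20r(9r^2)^k)$. Use tables of width $d$ with $\eta=\theta/k$, and abstain at uncovered states. We analyze the run up to the first moment at which a full table is inaccurate. By Lemma 2, such a moment occurs with probability at most $\delta/2$.

*Two candidates for each marginal.* Fix a covered state $s$ and a set $T$ of $k$ variables. Let $P$ be the marginal of $P_s$ on $\{0,1\}^T$. Divide this cube into class $0$ (even weight) and class $1$ (odd weight).

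A term of width $d$ on $T$ is an edge of the cube. The number
$$f^*(y)=P(y)-(-1)^{|y|}P(\mathbf 0)$$
is the alternating sum of the edge probabilities along a shortest path from $\mathbf 0$ to $y$. So the tables give an estimate $f$ with $|f-f^*|\le\theta$.

Let $a_c$ be the minimum of $f$ on class $c$. Define $P^c$ to be $f-a_c$ on class $c$ and $f+a_c$ on the other class. If $P$ has a zero in class $c$, the same formula applied to $f^*$ returns $P$ exactly. Hence
$$|P^c-P|\le2\theta\ \text{ pointwise, whenever } P \text{ has a zero in class } c. \tag{2}$$
Also $|P^0-P^1|=|a_0+a_1|$ pointwise, and $a_0+a_1$ is within $2\theta$ of the sum of the minima of $P$ on the two classes.

Since $r\le2^k-2$, the marginal $P$ has at least two zeros. If $a_0+a_1\le8r\theta$, then $P^0$ is within $10r\theta$ of $P$ pointwise, and we use it.

Otherwise call $T$ *ambiguous*. In that case all zeros lie in one class $c^*$, and every pattern in the other class has probability more than $6r\theta$. By (2), it remains to find $c^*$.

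*The choice is a question.* Let $y_c$ and $y'_c$ be two patterns of class $c$ with the smallest values of $f$. Define
$$g_c(e)=\mathbf 1[(s\otimes e)_T=y_c]-\mathbf 1[(s\otimes e)_T=y'_c].$$
Let $X$ be the set of effects with probability more than $2\theta$. It does not depend on $s$ or $T$.

Class $c^*$ contains two zeros of $P$, and $P-f^*$ is constant on it. So $P(y_{c^*})$ and $P(y'_{c^*})$ are at most $2\theta$, and $g_{c^*}$ vanishes on $X$. For $c\ne c^*$ we have $P(y_c)>6r\theta$. So some effect in $X$ produces $y_c$, and $g_c$ does not vanish on $X$.

Let $z_{i,v}(e)\in\{0,1\}$ be the value of $p_i$ after $e$ is applied to a state with $p_i=v$. Each indicator in $g_c$ is a product of $k$ factors of the form $z_{i,s_i}$ or $1-z_{i,s_i}$. Since $y_c$ and $y'_c$ have the same parity, the monomials of degree $k$ cancel. Thus $g_c$ lies in the space $\mathcal G$ of multilinear polynomials of degree at most $d$ in the $2n$ functions $z_{i,v}$. This space has dimension $D\le(3n)^d$.

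So $(g_0,g_1)$ is a question with right answer $c^*$. From an observation $s'$ at $s$, form a bit as follows. If $s'_T=y_c$ for some $c$, take $1-c$. Otherwise toss a fair coin. This bit equals $c^*$ with probability
$$\tfrac12+\tfrac12\big(P(y_{1-c^*})-P(y_{c^*})\big)\ge\tfrac12+2\theta .$$

*The learner.* Run one copy of the procedure of Lemma 5, with $\gamma=2\theta$ and failure probability $\delta/2$. At a covered state, consider the questions of all ambiguous sets $T$. If the procedure would abstain on one of them, abstain, and give the procedure that question and its bit.

Otherwise use $P^c$ for each answer $c$. We then know $P_s(Q)$ within $10r\theta$ for every term of width at most $k$. Lemma 4 gives a prediction within $\varepsilon$. Adding the bounds of Lemmas 2 and 5 proves the first claim.

*The bounded case.* Replace $\theta$ by $\min(\theta,\lambda/3)$. Then $X$ is the whole support, $P(y_{c^*})=0$, and $P(y_{1-c^*})\ge\lambda$. So observing $y_c$ refutes $c$ with certainty.

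In place of Lemma 5, keep a single list. Answer $c$ if $g_c$ is in its span. If neither function is, abstain, and append $g_{1-c}$ if $y_c$ is observed. Each such abstention raises the dimension with probability at least $\lambda$. By a Chernoff bound there are $O((D+\log(1/\delta))/\lambda)$ of them, with probability at least $1-\delta/2$. The span tests take $n^{O(d)}$ operations by Gaussian elimination. ∎

### 3.4 Learning factored actions

Factored actions include both the independent effects of [8] and the sparse actions of [7]. They may have exponentially many outcomes, and the learner is not told the blocks.

**Lemma 6.** *Let $P$ and $P'$ be distributions on $\{0,1\}^b$ that agree within $\eta$ on all terms of width at most $k$. If $P$ is supported on at most $r$ points, their distance is at most $(b+1)(3r^2)^k\eta$.*

*Proof.* Let $V$ be the support of $P$. First suppose $b\le r$. With the notation of Lemma 3, put
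$$\sigma_t=\eta+\sum_{x\in V,\ h(x)\ge k-t}|P(x)-P'(x)| .$$
Let $h(x)=k-t-1$. All points of $V$ in $Q_x\wedge(p_i\ne x_i)$ are counted in $\sigma_t$. So $P'$ gives mass at most $\sigma_t$ to the part of this term outside $V$. Summing over $i$ gives $P'(Q_x\setminus V)\le b\sigma_t$.

Comparing $P(Q_x)$ with $P'(Q_x)$ now gives $|P(x)-P'(x)|\le(b+1)\sigma_t$. Hence $\sigma_{t+1}\le3r^2\sigma_t$. The distance is therefore at most $\sigma_k\le\tau$, where $\tau=(3r^2)^k\eta$.

For general $b$, choose a set $I$ of at most $r-1$ coordinates on which the points of $V$ are distinct. By the first case, the marginals on $I$ and on each $I\cup\{i\}$ are within $\tau$. A point that matches some point of $V$ on every $I\cup\{i\}$ belongs to $V$. So $P'$ has mass at most $b\tau$ outside $V$, and the distance is at most $\tau+b\tau$. ∎

**Theorem 4.** *The class of $r$-factored actions is $(\varepsilon,\delta)$-learned with $2^{O(k^2)}n^{k+2}\varepsilon^{-2}\log(n/\delta)$ observations and $n^{O(k)}$ operations per state.*

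*Proof.* Use tables of width $k$ and tolerance $\eta$, and fix a covered $s$. Let $M(S)$ be the probability under $P_s$ that all variables in $S$ are true. The joint cumulants $\kappa$ satisfy
$$\kappa(T)=\sum_\Pi(-1)^{|\Pi|-1}(|\Pi|-1)!\prod_{S\in\Pi}M(S),\qquad M(T)=\sum_\Pi\prod_{S\in\Pi}\kappa(S),$$
where $\Pi$ ranges over the partitions of $T$. For $|T|\le k$, each formula magnifies errors by at most $2^{O(k^2)}$. So the tables estimate these cumulants within some $\alpha=2^{O(k^2)}\eta$.

Link the variables of $T$ whenever $|T|\le k$ and the estimate exceeds $\alpha$ in absolute value. A cumulant is zero if its variables split into two nonempty independent groups. So each connected component lies inside one block.

Let $P'$ be the product of the marginals of $P_s$ on the components. Inside a component, $P'$ and $P_s$ have the same cumulants. For any other $T$ with $|T|\le k$, the cumulant is zero under $P'$ and at most $2\alpha$ in absolute value under $P_s$. By the second formula and inclusion–exclusion, the two distributions agree within $2^{O(k^2)}\eta$ on terms of width at most $k$.

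Both are products over the true blocks. Applying Lemma 6 in each block and summing bounds their distance by $n2^{O(k^2)}\eta$. The learner applies Lemma 4 to each component and outputs the product, which adds an error of the same order. Take $\eta=\varepsilon/(n2^{Ck^2})$ for a large enough constant $C$. ∎

## 4 Action library learning

A *library* is a collection of $A$ named actions. A *problem* is an initial state together with a goal term. A *policy* chooses $H$ actions in turn, each as a function of the history. Shorter plans can be padded with an idle action. The *value* $\mathrm{val}(\pi)$ of a policy on a problem is the probability that all its actions are applicable and the final state satisfies the goal.

**Definition 4 (Safe learning, following [8, 7]).** The learner sees independent runs. For each run, a problem and a policy that uses only applicable actions are drawn from an unknown distribution. The learner outputs a partial model for each action. Let $\widehat{\mathrm{val}}$ be the value in these models, where using an action at an undecided state counts as failure. With probability at least $1-\delta$, the output must be:

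1. *safe*: each model is defined only where its action is applicable, and $\widehat{\mathrm{val}}\le\mathrm{val}+\varepsilon$ for all problems and policies;
2. *complete*: on a random problem, the expectation of $\max_\pi\widehat{\mathrm{val}}(\pi)$ is at least the expected value of the training policy, minus $\varepsilon$.

**Definition 5 (Exploration).** The learner knows the preconditions. In each episode it receives a problem, chooses a policy, and observes a run. The episode is *bad* if the policy's value is more than $\varepsilon$ below the optimum. We seek a bound on the number of bad episodes that holds with probability at least $1-\delta$.

The upper bounds follow from standard reductions [1, 4, 11]. We count observations, not planning time.

**Theorem 5.** *Suppose each action can be $(\varepsilon/4H,\ \delta/2A)$-learned with $B$ observations. Then safe learning is possible with $O(\varepsilon^{-1}AB\log(AB/\delta))$ runs, and exploration with $O(\varepsilon^{-1}(AB+\log(1/\delta)))$ bad episodes. For $r$-sparse libraries, both bounds are*
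$$2^{O(d^2)}\,\tilde O\big(AH^2n^d/\varepsilon^3\big).$$

*Proof.* Run one learner for each action, and give it every transition on which it abstains. All of them succeed with probability at least $1-\delta/2$.

For the current models, let $u(\pi)$ be the true probability that a run of $\pi$ uses an applicable action at an undecided state. Couple a true run with a run in the models, up to the first such use. They diverge with probability at most $\varepsilon/4$. Hence
$$\mathrm{val}(\pi)-u(\pi)-\varepsilon/4\le\widehat{\mathrm{val}}(\pi)\le\mathrm{val}(\pi)+\varepsilon/4 .$$

For safe learning, stop once $\lceil(2/\varepsilon)\ln(2(AB+1)/\delta)\rceil$ consecutive runs cause no abstention. At most $AB+1$ successive libraries of models are tested. The probability that one with $\mathbb E\,u>\varepsilon/2$ passes is at most $\delta/2$. The displayed inequalities give safety and completeness.

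For exploration, count the use of an applicable action at an undecided state as immediate success. By the same coupling, this optimistic value lies between $\mathrm{val}(\pi)-\varepsilon/4$ and $\mathrm{val}(\pi)+u(\pi)+\varepsilon/4$. A policy that maximizes it is within $u(\pi)+\varepsilon/2$ of optimal. So each bad episode causes an abstention with conditional probability more than $\varepsilon/2$. There are at most $AB$ abstentions, and a Chernoff bound gives the claim.

The last statement follows from Theorem 3. ∎

**Theorem 6.** *Let $\varepsilon\le1/(5r)$ and $\delta\le1/10$. For $r$-sparse libraries, safe learning needs more than $\frac1{10}(n/4d)^d$ runs, even when $A=H=1$. Exploration needs at least $\frac12(n/4d)^d$ bad episodes, even when $A,H=O(d\log n)$ and only one action is unknown.*

*Proof.* We use the distributions of Lemma 1.

*Safe learning.* Draw $U$ uniformly. The problem starts in $s_U$, and its goal is the outcome $y=(1,0,\dots,0)$. The only policy has value $1/R$ under $\mu^0$ and value $0$ under $\mu^U$.

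Suppose a learner uses at most $K/10$ runs. Let $\phi$ be the fraction of problems to which it assigns a value above $\varepsilon$. Under $\mu^0$, safety and completeness give
$$\phi(1/R+\varepsilon)+(1-\phi)\varepsilon\ge1/R-\varepsilon ,$$
so $\phi\ge1-2\varepsilon R\ge3/5$.

Let $E_U$ be the event that problem $U$ was never drawn and receives a value above $\varepsilon$. With probability at least $9/10$, at least half of these events occur. So $\Pr_{\mu^0}(E_U)\ge9/20$ for some $U$. By Lemma 1, $E_U$ has the same probability under $\mu^U$, where it violates safety. This is a contradiction.

*Exploration.* Let $L=d\log_2m$ and $H=L+1$. Add clock propositions $t_0,\dots,t_L$, which is possible since $dm+L+1\le2dm\le n$. Initially only $t_0$ is true. The goal is that all $p_{j,u}$ are true.

Associate each step $i\le L$ with one pair of an index $j\in[d]$ and a binary digit of $u$. For each $v\in\{0,1\}$ there is a known deterministic action with precondition $t_{i-1}$. It makes $t_{i-1}$ false and $t_i$ true. It also makes true every $p_{j,u}$ in which that digit of $u$ differs from $v$. The unknown action has precondition $t_L$ and distribution $\mu^U$.

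A policy thus selects some $U'$ and applies the unknown action once, in a state that agrees with $s_{U'}$ on the $p_{j,u}$. By Lemma 1 its value is $1/R>\varepsilon$ if $U'=U$, and $0$ otherwise.

Run the learner for $K/2$ episodes under $\mu^0$. Some $U$ remains untried with probability at least $1/2$. The interaction has the same law under $\mu^U$ until $U$ is tried. So under $\mu^U$, with probability at least $1/2$, all $K/2$ episodes are bad. ∎

The first argument uses only the numbers $\widehat{\mathrm{val}}$. It therefore applies to any output that certifies values, including interval models and pessimistic sets of models.

## 5 Conclusions and related work

For every fixed $r$, and fixed small $\varepsilon$ and $\delta$, conclusive learning of a stochastic STRIPS action with $r$ unknown effects takes $\tilde\Theta(n^{\lfloor\log_2(r+1)\rfloor})$ observations. Safe learning and exploration have the same exponent. The cost is linear in $n$ for one or two effects, quadratic for three to six, and cubic for seven to fourteen. No amount of computation makes it polynomial in $n$ and $r$ together.

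**Related work.** The closest results are those of Walsh et al. [16], Juba and Stern [8], and Deng and Juba [7]. To our knowledge, neither a superpolynomial sample lower bound nor the optimal exponent was known. The NP-hardness cited in [16] concerns fitting a list of effects to data [14], and does not limit the number of observations. Our learners avoid that fitting problem by computing a distribution separately for each state.

That marginals of order $O(\log r)$ determine a sparse distribution is known [9, 17]. Related moment arguments appear in [6, 7, 10]. Lemma 3 is from [17], and Lemmas 4 and 6 adapt the triangular elimination used there. Kwon et al. [10] prove a lower bound for reward-mixing MDPs by hiding one high-order correlation. Section 2 follows the same plan, with a cyclic construction that uses only $2^d-1$ effects.

The cancellation of the top monomial in Theorem 3 is the device Chen, Jansen and Pieterse [5] use to sparsify Boolean constraints with at least two falsifying assignments. Lemma 5 combines weighted majority [12], experts that encode a few corrections [2], and disjoint greedy bases as in sparse connectivity certificates [13].

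**Further directions.** Three gaps remain. First, for arbitrary probabilities the learner of Theorem 3 takes exponential time, while the efficient learner of Theorem 2 loses a factor of $n$ unless $r+1$ is a power of two. Second, we have not determined the dependence on $\varepsilon$, or whether the factor $2^{O(d^2)}$ can be made polynomial in $r$. Third, for factored actions we place the exponent only between $d$ and $k+2$.
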